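# Choosing Whom to Test: Active Learning of Influence Adoption in Heterogeneous Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how many adaptively chosen tests are needed to find the infected nodes of a known $n$-node network, when only susceptible nodes transmit and susceptibility is an unknown member of a known class. Let the class have VC dimension $d$ and star number $s$, and let the network have treewidth $k$. If the initially exposed nodes are known, the worst-case number of tests needed to recover every node's state is
$$\min\{sd,\ s+\sqrt{sdk}\},$$
up to a factor $n^{o(1)}$. The lower bound holds once $n$ is at least a constant times $s^4$. Since $O(s\log n)$ tests suffice when there are no edges, a network can nearly square the cost of learning. The subpolynomial factor cannot be made polylogarithmic. Among undirected networks of bounded degree, the overhead is subpolynomial exactly when the treewidth is. If the initially exposed nodes are unknown, we show that combining chosen tests with random samples removes the factor $1/\varepsilon$ from the network term of the sample complexity, and that the susceptibility term must essentially keep it.

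## 1 Introduction

Suppose a new disease enters a community through a few identified travelers. The contact network is known, and so are each person's age and medical history, but nobody yet knows which of these make a person susceptible. A health agency wants to find everyone who was infected, and it may choose whom to test. A negative result is hard to interpret: the person may be immune, or the disease may never have reached them. To learn about susceptibility, the agency must test exposed people. To know who was exposed, it must already understand susceptibility.

Conitzer, Panigrahi, and Zhang (2022) formalized such heterogeneous networks and analyzed learning from random samples. In their bounds the two sources of difficulty add up. With no restriction on who is initially exposed, about $(d\log n+\rho)/\varepsilon$ samples give error $\varepsilon$, where $d$ is the VC dimension of the susceptibility class and $\rho$ is the maximum width of the network. They left open what can be gained by choosing the tested nodes, alone or together with random samples. We address the following question:

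*When the learner chooses its tests, how much does the network add to the cost of learning who is susceptible?*

### 1.1 Our Contributions

**Nearly tight bounds with known generators.** Our main result concerns symptomatic spread when the *generators*, the initially exposed nodes, are known. Without a network, the cost of active learning is the star number $s$ of the class, up to a logarithmic factor. On networks of treewidth $k$, the worst-case cost of exact recovery is, up to a factor $n^{o(1)}$,
$$F(s,d,k)=\min\{sd,\ s+\sqrt{sdk}\}$$
(Theorems 5 and 8). This gives three regimes.

| Treewidth | Tests, up to $n^{o(1)}$ |
|---|---|
| $k\le s/d$ | $s$ |
| $s/d\le k\le sd$ | $\sqrt{sdk}$ |
| $k\ge sd$ | $sd$ |

For example, suppose each of $d$ risk groups has its own age cutoff. Binary search learns the cutoffs with $O(d\log n)$ tests in isolation, but some networks with $O(d^4)$ nodes force $\Omega(d^2)$ tests. Under asymptomatic spread, known generators determine who is exposed, so the cost is as in isolation. The gap between the two spread models, which is logarithmic for random samples, is therefore polynomial for chosen tests.

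**The subpolynomial factor is needed.** Our algorithm loses a factor $2^{O(\sqrt{\log n\log\log n})}$. A loss of $2^{\Omega(\sqrt{\log n})}$ is unavoidable, even on directed networks of treewidth two (Theorem 9).

**Which networks are hard.** No network multiplies the cost by more than $\sqrt k\cdot n^{o(1)}$. Conversely, *every* undirected network of bounded degree multiplies it by $k^{\Omega(1)}$ for some choice of features, generators, and susceptibility class (Theorem 11).

**Unknown generators.** Here exact recovery can require $\Omega(n)$ tests. We give a hybrid algorithm that uses $\tilde O(d/\varepsilon)$ random samples and $\tilde O(\rho+d)$ chosen tests, and we show that both $d/\varepsilon$ and $\rho$ are necessary (Theorems 12 and 13).

### 1.2 Further Related Work

**Learning in networks.** Conitzer, Panigrahi, and Zhang (2020) studied random samples in homogeneous networks. With chosen tests, the homogeneous problem is the search for an ideal of a partial order, whose query complexity Linial and Saks (1985) determined up to a constant. Heterogeneous adoption patterns do not have this structure. Active learning on graphs has also been studied for labelings with small cuts (Dasarathy, Nowak, and Zhu 2015; Bressan et al. 2026). Like Dasarathy et al., we use binary search along paths.

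**Query learning.** The star number is due to Hanneke and Yang (2015), who also related it to minimal specifying sets. The star number of the adoption patterns themselves can be linear in $n$, so we cannot apply their bounds directly. Testing a specifying set of the majority vote is a classical method (Hegedüs 1995), built on halving (Littlestone 1988). Our $sd$ upper bound adapts it to networks. The improvement for smaller treewidth and the matching lower bounds are our main contributions.

**Other techniques.** Our recursion in random order follows the idea of Chan's (1999) optimization technique. Theorem 9 uses Savitch's (1970) midpoint recursion. Theorem 12 repeatedly shrinks a region of uncertainty, in the manner of Cohn, Atlas, and Ladner (1994).

## 2 Preliminaries

Logarithms are in base two. We identify a concept with the set of nodes it labels 1.

### 2.1 Tools from Learning Theory

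**Definition 1** (Star Number). A set $A$ is a *star* of a class $\mathcal H$ with *center* $S\in\mathcal H$ if, for each $v\in A$, some member of $\mathcal H$ disagrees with $S$ at $v$ and nowhere else in $A$. The star number of $\mathcal H$ is the largest size of a star.

A shattered set is a star, so the VC dimension is at most the star number. A class of VC dimension $d$ on $n$ nodes has at most $(n+1)^d$ members, by the Sauer–Shelah lemma.

Our running example is *$d$ independent thresholds*. There are $d$ disjoint ordered groups of nodes, a concept chooses a cutoff in each, and all other nodes have fixed labels. This class has VC dimension at most $d$ and star number at most $2d$.

**Lemma 2** (Conitzer, Panigrahi, and Zhang 2022, Lemma 9). *A union of $L$ families, each of VC dimension at most $D$, has VC dimension $O(D+\log L)$.*

**Lemma 3** (Haussler and Welzl 1987). *Let $\mathcal F$ have VC dimension at most $D\ge1$ on a finite probability space. Some set of $O(D)$ points meets every member of $\mathcal F$ of probability greater than $1/2$.*

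### 2.2 Propagation in Networks

**The propagation model.** We use the symptomatic spread model of Conitzer, Panigrahi, and Zhang (2022). The learner knows a directed network $G=(V,E)$ with $|V|=n$ and the features of all nodes. We may therefore view the susceptibility class $\mathcal H_s$ as a family of subsets of $V$. Its VC dimension is $d$ and its star number is $s$.

The true susceptible set is an unknown $S^*\in\mathcal H_s$. A node is *infected* if some path from a generator to it lies entirely in $S^*$. A *test* reveals a node's *state*, that is, whether it is infected.

A node is *exposed* if it is a generator or has an infected in-neighbor. If $X$ is the set of exposed nodes, the infected set is $X\cap S^*$. Testing a node known to be exposed thus reveals its susceptibility.

**Network parameters.** The *maximum width* $\rho$ is the largest size, over $S\in\mathcal H_s$, of a subset of $S$ in which no node reaches another within $G[S]$. The *treewidth* of $G$ is that of its underlying undirected graph. We use it through the following standard fact.

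**Lemma 4.** *Let $G$ have treewidth at most $k$, let $U\subseteq V$, and let $t\ge2$ be an integer. There is $Z\subseteq U$ with $|Z|\le t(k+1)$ such that $U\setminus Z$ splits into at most $2t$ nonempty parts, each of size at most $|U|/t$, with no edges between different parts.*

## 3 Learning with Known Generators

**The learning problem.** The learner is given $G$, $\mathcal H_s$, and the generators. It tests nodes adaptively and must output the infected set exactly.

**Theorem 5.** *Let $G$ have treewidth at most $k$, and let $d,k\ge1$. With known generators, there is a randomized algorithm that always outputs the infected set and, for every $S^*\in\mathcal H_s$, makes at most*
$$F(s,d,k)\cdot 2^{O(\sqrt{\log n\log\log n})}$$
*tests in expectation. There is also a deterministic algorithm that makes $O(d\log n\,(s+\log n))$ tests on any network.*

All proofs appear in the appendices. We outline this one here.

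The algorithm maintains a version space $\mathcal V\subseteq\mathcal H_s$ containing $S^*$. Call $U\subseteq V$ *sealed* if the algorithm knows the state of every node outside $U$ that has an edge into $U$. We measure the work remaining in $U$ by
$$\sigma(U,\mathcal V)=\max\{|A| : A\subseteq X\cap U \text{ is a star of }\mathcal V\text{ with center }S^*\}.$$
This is at most $s$, and it cannot increase when $\mathcal V$ shrinks. The algorithm cannot compute $\sigma$, but it can cheaply either make progress or show that $\sigma$ is large.

**Lemma 6.** *Let $U$ be sealed and let $b\ge1$ be an integer. A deterministic procedure achieves one of the following:*

*(a) with at most $2b+\lceil\log n\rceil$ tests, it learns a susceptibility label that eliminates at least half of $\mathcal V$;*

*(b) with at most $2b$ tests, it learns all states in $U$;*

*(c) with at most $2b$ tests, it establishes that $\sigma(U,\mathcal V)\ge b$.*

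In case (c), the algorithm tests a separator. This seals the parts, so they can be solved in any order, including far ahead of the known infections. Each part alone may be as hard as $U$. In a random order, however, the earlier parts do most of the work for the later ones.

**Lemma 7.** *Let $U_1,\dots,U_p$ be disjoint subsets of $U$, listed in uniformly random order. Let $\mathcal V_i$ consist of the members of $\mathcal V$ that agree with $S^*$ on $X\cap(U_1\cup\dots\cup U_{i-1})$. Then $\mathbb E[\sigma(U_i,\mathcal V_i)]\le\sigma(U,\mathcal V)/i$.*

Up to subpolynomial factors, it follows that case (c) occurs $s/b$ times at cost $k+b$ each, while case (a) occurs $d$ times at cost $b$ each. Choosing $b\approx\sqrt{sk/d}$ gives the theorem. This trade-off is optimal in all three regimes.

**Theorem 8.** *For all integers $1\le d\le s$ and $k\ge1$, there is an undirected instance with known generators, $O(s^4)$ nodes, treewidth $O(k)$, star number $O(s)$, and VC dimension $O(d)$, with the following property. Any algorithm that is correct with probability at least $2/3$ for every $S^*$ makes $\Omega(F(s,d,k))$ tests in expectation for some $S^*$. Moreover, $d$ independent thresholds can require $\Omega(d^2)$ tests on a network with $O(d^4)$ nodes.*

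In the hard instance, the infection follows a hidden track through a sequence of rounds. All rounds examine the same groups of features, at slowly changing cutoffs, which keeps the star number small. Binary search on the cutoffs would be efficient if the learner could locate the track in a later round. But locating it is about as expensive as following it all the way.

**Theorem 9.** *For infinitely many $n$, there is a directed instance with one known generator and treewidth at most two on which recovery with probability $2/3$ requires $F(s,d,2)\cdot2^{\Omega(\sqrt{\log n})}$ tests in expectation.*

## 4 The Overhead of a Network

Theorem 8 uses specially built networks. We now ask how much a given network can slow learning down.

The benchmark is a network with no edges. There the learner can visit the generators in random order and test those whose label is not yet implied. By Lemma 7, this takes $O(s\log n)$ tests in expectation. Conversely, an algorithm that never errs needs $s$ tests when the generators form a largest star and $S^*$ is its center. So $s$ is the natural unit of cost.

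**Definition 10** (Overhead). For a generator set and a class with star number $s\ge1$, let $T$ be the least worst-case expected number of tests of an algorithm that never errs. The overhead $\Lambda(G)$ is the maximum of $T/s$ over all generator sets and classes on $G$.

**Theorem 11.** *Every network of treewidth $k\ge1$ satisfies*
$$\Lambda(G)\le\sqrt k\cdot2^{O(\sqrt{\log n\log\log n})}.$$
*There is an absolute constant $c>0$ such that every undirected network of treewidth $k$ and maximum degree $\Delta$ satisfies $\Lambda(G)=\Omega_\Delta(k^c)$. Hence a family of undirected networks of bounded degree has overhead $n^{o(1)}$ if and only if it has treewidth $n^{o(1)}$.*

In particular, even the square grid has polynomial overhead.

## 5 Learning with Unknown Generators

**The learning problem.** The generators now form an arbitrary unknown set. The learner receives labeled samples from a distribution $\mathcal D$ on $V$ and may also test nodes of its choice. With probability at least $1-\delta$, its output must be wrong on at most an $\varepsilon$ fraction of $\mathcal D$.

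**Theorem 12.** *Let $J=\lceil\log(2/\varepsilon)\rceil$ if $\mathcal D$ is known, and $J=\lfloor\log n\rfloor+1$ otherwise. The problem can be solved with*
$$O\!\left(\frac{Jd\log n+\log(1/\delta)}{\varepsilon}\right)\text{ random samples and }\ O\big(J(\rho+d\log n)\big)\text{ chosen tests.}$$

For known $\mathcal D$, the total equals the bound of Conitzer, Panigrahi, and Zhang (2022) for unrestricted generators, except that $\rho$ is no longer divided by $\varepsilon$. For constant $\delta$ and $n\ge d^2$, each term is necessary up to a factor $O(\log^2(1/\varepsilon))$.

**Theorem 13.** *Let $\delta=1/3$ and $\varepsilon=1/(8m)$ for an integer $m\ge30$, and let $\mathcal D$ be known. There are families of instances on which the total number of samples and tests must be*

1. *$\Omega(\rho\log(1/\varepsilon))$, with $d=0$;*
2. *$\Omega\big(d\log(n/d)/(\varepsilon\log(1/\varepsilon))\big)$, with $\rho=2$ and arbitrarily large $n$;*
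3. *$\Omega(d/\varepsilon)=\Omega(n)$, with $d$ independent thresholds and $\rho=d$.*

Part 3 shows why Section 3 assumes known generators. Without that assumption, a small star number does not allow exact recovery with $o(n)$ tests.

## 6 Conclusion

With random samples, the costs of the network and of susceptibility add up. With chosen tests and known generators they can multiply, and treewidth determines the worst-case extent.

Several questions remain. The exponents in Theorems 5 and 9 differ by a factor $O(\sqrt{\log\log n})$. Theorem 11 ties the overhead of an individual network to its treewidth only polynomially. Our bounds count tests, and for a general class our algorithms enumerate its $n^{O(d)}$ members. Finally, we assumed a known deterministic network, and it would be interesting to extend these results to random transmission.

## A Omitted Proofs from Sections 2 and 3

### A.1 The Upper Bound

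*Proof of Lemma 4.* Root a tree decomposition of $G[U]$ of width at most $k$. While more than $|U|/t$ nodes remain, take a lowest bag whose subtree contains more than $|U|/t$ remaining nodes. Put the remaining nodes of this bag in $Z$, and remove all nodes of the subtree. This happens fewer than $t$ times.

Each component of $G[U\setminus Z]$ lies either in the final remainder or among the nodes removed in one step from the subtree of one child. It therefore has at most $|U|/t$ nodes. Start with the components as parts, and merge two parts whenever their union has size at most $|U|/t$. At the end, all parts but at most one have size greater than $|U|/(2t)$, so there are at most $2t$ parts. □

*Proof of Lemma 6.* Let $M$ be the set of nodes that belong to more than half the members of $\mathcal V$. Finding a node where $S^*$ and $M$ disagree gives outcome (a).

We first simulate the spread inside $U$ as if $M$ were the susceptible set. Call $v\in U$ an *entry* if it is a generator or has an infected in-neighbor outside $U$. The entries are known because $U$ is sealed. List them. Then, as long as possible, append an unlisted node of $U$ that has a listed in-neighbor in $M$, and call that in-neighbor its *parent*. Let the resulting list be $v_1,\dots,v_N$. It has two properties.

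(i) If $S^*$ agrees with $M$ on $v_1,\dots,v_j$, then these nodes are all exposed. This follows by induction, since each parent is then exposed and susceptible.

(ii) If $S^*$ agrees with $M$ on the whole list, then the list is exactly $X\cap U$. Indeed, each $v\in X\cap U$ ends a path from a generator whose other nodes are infected. The final stretch of this path inside $U$ begins at an entry, and by induction all its nodes are listed.

Say that a set $A$ *specifies prefix $j$* if every member of $\mathcal V$ that agrees with $M$ on $A$ also agrees with $M$ on $v_1,\dots,v_j$. Put $A_0=\emptyset$. The set $A_{j-1}\cup\{v_j\}$ specifies prefix $j$; let $A_j$ be an inclusion-minimal subset of it that still does. Stop at the first $j$ with $|A_j|=b$ or $j=N$. Sizes grow by at most one per step, so $|A_j|\le b$.

Test the nodes of $A_j$ and their parents. This takes at most $2b$ tests.

*Some tested parent is uninfected.* Following parents back from it gives a path $u_1,\dots,u_\ell$ in $M$, where $u_1$ is an entry and $u_\ell$ is uninfected. With $\lceil\log n\rceil$ tests, binary search finds an uninfected $u_i$ such that $i=1$ or $u_{i-1}$ is infected. This node is exposed, so $u_i\in M\setminus S^*$. This is outcome (a).

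*All tested parents are infected.* Then every node of $A_j$ is exposed, and the tests reveal $S^*$ on $A_j$. A disagreement with $M$ gives outcome (a). Otherwise $S^*$ agrees with $M$ on prefix $j$. If $j=N$, property (ii) gives outcome (b).

If $j<N$, then $|A_j|=b$, and $A_j\subseteq X\cap U$ by (i). By minimality, for each $v\in A_j$ some member of $\mathcal V$ agrees with $M$ on $A_j\setminus\{v\}$ but not on all of prefix $j$. Since $A_j$ specifies that prefix, this member disagrees with $M$ at $v$. So $A_j$ is a star of $\mathcal V$ with center $S^*$, which is outcome (c). □

*Proof of Lemma 7.* Condition on the unordered collection $\mathcal P$ of the first $i$ sets. For $P\in\mathcal P$, let $\mathcal V_P$ consist of the members of $\mathcal V$ that agree with $S^*$ on the exposed nodes of all other sets in $\mathcal P$. Choose a star $A_P\subseteq X\cap P$ attaining $\sigma(P,\mathcal V_P)$.

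A member of $\mathcal V_P$ agrees with $S^*$ on $A_{P'}$ for every $P'\ne P$. Hence the disjoint union of the sets $A_P$ is a star of $\mathcal V$ with center $S^*$, and
$$\sum_{P\in\mathcal P}\sigma(P,\mathcal V_P)\le\sigma(U,\mathcal V).$$
The set $U_i$ is uniform in $\mathcal P$, and $\mathcal V_i=\mathcal V_{U_i}$. □

*Proof of Theorem 5.* Fix integers $b\ge1$ and $t\ge2$. The algorithm sets $\mathcal V=\mathcal H_s$ and calls $\mathrm{Solve}(V)$. All calls share the same version space. For a sealed set $U$, $\mathrm{Solve}(U)$ works as follows.

1. Apply Lemma 6 repeatedly, updating $\mathcal V$ after each outcome (a), until outcome (b) or (c) occurs.
2. On outcome (c), take the set $Z$ and the parts from Lemma 4. Test all of $Z$, and call Solve on the parts in a fresh uniformly random order. We say that this call *splits*.
3. All states in $U$ are now known. They determine $X\cap U$ and the restriction of $S^*$ to it. Remove from $\mathcal V$ every member that disagrees with this restriction.

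Each part in step 2 is sealed, since its outside in-neighbors lie in $Z$ or outside $U$. The set $S^*$ is never removed. So the algorithm is correct, and every call has depth at most $D=\lfloor\log n/\log t\rfloor$.

Define the *weight* of a call to be $\sigma(U,\mathcal V)$ at its start, and let $Y_j$ be the total weight at depth $j$. Then $Y_0\le s$. Because of step 3, the version space at the start of the $i$-th recursive call is contained in the set $\mathcal V_i$ of Lemma 7. Therefore
$$\mathbb E[Y_{j+1}]\le H\,\mathbb E[Y_j],\qquad H=\sum_{i=1}^{2t}\frac1i\ge2.$$
A call that splits has weight at least $b$. The expected number of splits is thus at most $2H^Ds/b$.

Outcome (a) occurs at most $\log|\mathcal H_s|=O(d\log n)$ times in total. Each split spends at most $t(k+1)$ tests on $Z$ and creates at most $2t$ calls. Each call spends at most $2b$ tests on its outcome (b) or (c). The expected total is
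$$O\!\left(d\log n\,(b+\log n)+tH^D\cdot\frac{s(k+b)}{b}\right).$$

Take $b=\lceil\sqrt{sk/d}\,\rceil$ and $t=2^{\lceil\sqrt{\log n\log\log n}\,\rceil}$. Then $H=O(\log n)$, so $tH^D=2^{O(\sqrt{\log n\log\log n})}$. Since $d\le s$, the total is at most $(s+\sqrt{sdk})\cdot2^{O(\sqrt{\log n\log\log n})}$.

With $b=s+1$ instead, outcome (c) is impossible. The algorithm is then deterministic and makes $O(d\log n\,(s+\log n))$ tests. The better of the two choices gives the theorem. □

### A.2 The Lower Bounds

The lower bounds in Theorems 8, 9, and 11 all reduce to one game.

**The track game.** Let $R\ge1$, let $w\ge4R$ be a multiple of four, and put $K=wR+1$. The secret is a uniformly random sequence $c_1,\dots,c_R$ of distinct elements of $\{0,\dots,w-1\}$. Let $m_r=1$ for odd $r$ and $m_r=w$ for even $r$. The *track* is
$$h_0=0,\qquad h_r=h_{r-1}+m_rc_r\pmod K.$$
A query $(r,h)$ is a *hit* if $h=h_r$, and a hit reveals $c_1,\dots,c_r$. Otherwise the answer is "miss." The player wins by scoring a hit with $r=R$.

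**Lemma 14.** *A strategy that makes at most $T$ queries wins with probability at most $14T/(wR)$.*

*Proof.* Run the strategy in a modified game with a counter $\ell$, initially zero.

- Queries with $r\le\ell$ are answered truthfully.
- Queries with $r=\ell+1$ are *near* and are answered truthfully. The counter increases after a near hit, or after $w/4$ near misses at its current value.
- Queries with $r\ge\ell+2$ are *far* and are always answered "miss."

Condition on the history of the modified game, including $c_1,\dots,c_\ell$. Since $m_r$ is invertible modulo $K>w$, each near miss excludes at most one value of $c_{\ell+1}$. Far queries give no information. So $c_{\ell+1}$ is uniform on at least $w-R-w/4\ge w/2$ values. Each later coordinate, given the earlier ones, is also uniform on at least $w/2$ values.

A near query therefore hits with probability at most $2/w$. The counter increases because of misses at most $4T/w$ times. Its final value has expectation at most $6T/w$, so it reaches $R$ with probability at most $6T/(wR)$.

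For a far query $(r,h)$, condition also on $c_1,\dots,c_{r-2}$. Each value of $(c_{r-1},c_r)$ has probability at most $4/w^2$. The map $(c,c')\mapsto m_{r-1}c+m_rc'$ is a bijection onto $\{0,\dots,w^2-1\}$, so at most $\lceil w^2/K\rceil\le2w/R$ pairs give $h_r=h$. Thus the query lies on the track with probability at most $8/(wR)$.

If no far query lies on the track, the two games give the same answers, and a win forces $\ell=R$. A union bound completes the proof. □

**The track network.** For $0\le r\le R$ and $h\in\mathbb Z_K$, create a *hub* $(r,h)$ that is always susceptible. The generator is $(0,0)$. Given the secret, put $z_c=r$ if $c=c_r$, and $z_c=R+1$ if $c$ does not occur.

For $1\le r\le R$, $h\in\mathbb Z_K$, and $0\le c<w$, add an undirected path, called a *wire*, that visits in order
$$(r-1,h),\quad\text{an inner guard},\quad\text{an outer guard},\quad(r,\ h+m_rc).$$
The inner guard is susceptible iff $z_c\ge r$, and the outer guard iff $z_c\le r$. The class $\mathcal H_s$ has one member for each secret. We record four properties.

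*Star number at most $2w$.* Each guard compares one variable $z_c$ with a cutoff. Among three guards for the same $c$, two have cutoffs on the same side of the center's value of $z_c$. Changing the label of the farther one also changes the other. So a star has at most two guards for each $c$.

*VC dimension at most $R$.* Two guards for the same $c$ take at most three label patterns, so a shattered set has at most one guard for each $c$. Some secret must label all these guards differently from the assignment $z\equiv R+1$, and a secret changes only $R$ variables.

*Size and treewidth.* There are $O(w^2R^2)$ nodes. The bags formed by two consecutive layers of hubs and the two guards of one wire give treewidth at most $2K+1$.

*One query simulates one test.* A wire can be traversed exactly when $c=c_r$. These wires form $K$ disjoint paths, so hub $(r,h)$ is infected iff $h=h_r$. A guard is infected iff it is susceptible and its adjacent hub is infected. To simulate a test of a hub or of a guard adjacent to it, query that hub. After a miss, the test is negative. After a hit at $(r,h)$, we know $c_1,\dots,c_r$. These determine the susceptibility of all adjacent guards, whose conditions have the form $z_c\le r$ or $z_c\ge r+1$.

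*Proof of Theorem 8.* If $k<s/d$, then $F\le2s$. Take $10s$ isolated generators, exactly one of which is susceptible. Finding it takes $\Omega(s)$ tests.

Otherwise set
$$k'=\min\{k,sd\},\qquad q=\lceil\sqrt{sd/k'}\,\rceil,\qquad R=\lceil d/q\rceil,\qquad w=48\lceil s/q\rceil.$$
Since $s/d\le k'\le sd$, we have $q\le d$ and $q\le2\sqrt{sd/k'}$. Take $q$ disjoint track networks with independent secrets. The star number is at most $2qw=O(s)$, and the VC dimension is at most $qR=O(d)$. The treewidth is $O(wR)=O(k')$, and there are $O(s^4)$ nodes.

Fix one copy. A player of the track game can run the learner, simulating the other copies itself. A correct output identifies $h_R$, so one further query wins. By Lemma 14, the probability that the learner is correct with fewer than $\lfloor wR/42\rfloor$ tests in this copy is at most $1/3$.

With probability at least $1/3$, it therefore makes at least $\lfloor wR/42\rfloor\ge wR/84$ tests in this copy. Summing over the copies, the expected number of tests is
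$$\Omega(qwR)=\Omega(sd/q)=\Omega(\sqrt{sdk'})=\Omega(F(s,d,k)).$$

For the last claim, take one track network with $R=w/4$. Its class is contained in a class of $2w$ independent thresholds, one for the inner guards and one for the outer guards of each $c$. It has $O(w^4)$ nodes and requires $\Omega(w^2)$ tests. □

*Proof of Theorem 9.* Let $R$ be a power of two and $w=4R$. Direct all wires toward later rounds. For each dyadic interval $[a,b]$ of rounds, define a network $N(a,h;b,h')$ whose two terminals are copies of the hubs $(a,h)$ and $(b,h')$.

If $b=a+1$, it contains a copy of the wire between these hubs, if there is one. Otherwise let $e=(a+b)/2$. For each $g\in\mathbb Z_K$, join fresh copies of $N(a,h;e,g)$ and $N(e,g;b,h')$ in series, and put these $K$ networks in parallel.

The final network consists of $N(0,0;R,h)$ for all $h$, glued at their first terminal, which is the generator. Each copy of a node has the susceptibility of the original. The network is a subgraph of a series-parallel graph, so its treewidth is at most two. It has $n\le K^{O(\log R)}=2^{O(\log^2w)}$ nodes. As before, $d\le s\le2w$, so $F(s,d,2)=O(w)$.

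Consider a copy of hub $(r,h)$ or of a guard adjacent to that hub. It can be infected only if $h=h_r$. Every guard on a directed path to it has susceptibility determined by $c_1,\dots,c_r$. So the query $(r,h)$ again simulates the test.

By induction on $b-a$, the network $N(a,h_a;b,h_b)$ has a susceptible path between its terminals. Hence $(R,h_R)$ is the only infected final terminal, and a correct output identifies $h_R$. Lemma 14 gives a lower bound of $\Omega(w^2)$ tests. This exceeds $F(s,d,2)$ by a factor $\Omega(w)=2^{\Omega(\sqrt{\log n})}$. □

## B Omitted Proofs from Section 4

A graph $P$ is an *induced minor* of $G$ if its nodes correspond to disjoint connected sets in $G$, with two sets adjacent exactly when the corresponding nodes are. We use two published results.

- A graph of maximum degree $\Delta$ and treewidth at least $C(g^{10}+2^{\Delta^5})$ has the $g\times g$ grid as an induced minor, for an absolute constant $C$ (Korhonen 2023).
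- A planar graph with $p$ nodes is a minor of a grid of side $O(p)$ (Robertson, Seymour, and Thomas 1994).

The second result also holds for induced minors. A grid of twice the side contains the subdivided grid as an induced subgraph, and there an edge can be removed by deleting its midpoint.

*Proof of Theorem 11.* The upper bound follows from Theorem 5 and $d\le s$.

For the lower bound, we first make the track network planar, with $w=4R$. Place hub $(r,h)$ at radius $r+1$ and angle $2\pi h/K$. Draw each wire as a spiral whose angle increases linearly with the radius, by a total of $2\pi(m_rc\bmod K)/K$. Wires with the same $r$ and $c$ are distinct rotations of one curve and are disjoint. Any two wires meet at most once. Perturb the drawing near multiple crossings so that these properties persist and only hubs lie on more than two wires.

Put an always susceptible node at each crossing, and call hubs and crossings *junctions*. The junctions cut each wire into segments. Give every segment its own inner and outer guard, with the same conditions and order as on the original wire. The result is a planar network $P$ with $w^{O(1)}$ nodes and star number at most $2w$.

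A segment can be traversed exactly when its wire has $c=c_r$, and these wires still form disjoint paths. So the infected junctions are those on the true track. A guard is infected iff it is susceptible and its adjacent junction is infected.

Hubs and their adjacent guards are simulated as before. For a crossing in round $r$, or a guard adjacent to it, query the round-$r$ ends of the two wires through the crossing. If both miss, the test is negative. Otherwise $c_1,\dots,c_r$ are revealed and determine the answer. Two queries thus simulate one test, and Lemma 14 shows that $P$ requires $\Omega(w^2)$ tests.

Now let $k$ be sufficiently large in terms of $\Delta$. By the two results above, $G$ contains $P$ as an induced minor for some $w=k^{\Omega(1)}$. Give all nodes in each connected set the susceptibility and generator status of the corresponding node of $P$. Make all other nodes never susceptible.

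The star number is unchanged. Every node of $G$ is either never infected or has the state of its node in $P$. So $G$ also requires $\Omega(w^2)$ tests, and $\Lambda(G)=\Omega(w)$. For smaller $k$, the claim follows from $\Lambda(G)\ge1$, which one generator of unknown susceptibility already shows. □

## C Omitted Proofs from Section 5

*Proof of Theorem 12.* Let $L=|\mathcal H_s|$, and assume $\rho\ge1$, since otherwise nobody is infected. By Dilworth's theorem, each $S\in\mathcal H_s$ can be partitioned into at most $\rho$ *chains*: sequences in which each node reaches the next within $G[S]$. Fix such partitions. The infected nodes form a suffix of each chain of $S^*$.

Given the states of a set $Z$, call $S$ *compatible* if it contains all infected nodes of $Z$ and, in each of its chains, no infected node of $Z$ precedes an uninfected one. A compatible $S$ defines a partial predictor:

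- It predicts 0 outside $S$, and at or before an uninfected node of $Z$ in the same chain.
- It predicts 1 at or after an infected node of $Z$ in the same chain.
- It abstains elsewhere.

The true set $S^*$ is compatible, and all its predictions are correct.

The abstention set avoids $Z$ and consists of at most one interval from each chain. For fixed $S$, unions of one interval per chain have VC dimension at most $2\rho$. Let $\mu=\mathcal D$ if $\mathcal D$ is known, and let $\mu$ be uniform on $V$ otherwise. By Lemmas 2 and 3, for every $W\subseteq V$ there is a set $Z(W)$ of size $O(\rho+\log L)$ such that every compatible $S$ abstains on at most half the $\mu$-mass of $W$. Fix these sets in advance.

The algorithm draws $\lceil(2/\varepsilon)(J\ln L+\ln(1/\delta))\rceil$ labeled samples and sets $W_0=V$. For $j=1,\dots,J$, it does the following.

1. Test $Z(W_{j-1})$.
2. Choose $S_j$ that is compatible with these tests and whose partial predictor makes no error on the samples. The set $S^*$ always qualifies.
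3. Adopt its predictions on $W_{j-1}$, and let $W_j$ be the subset of $W_{j-1}$ where it abstains.

Finally, it predicts 0 on $W_J$. Since $\mu(W_J)\le2^{-J}$, either $\mathcal D(W_J)\le\varepsilon/2$ or $W_J=\emptyset$, according to the choice of $\mu$.

For a fixed infected set, the sequence $S_1,\dots,S_J$ determines all adopted predictions. So the combined partial predictor belongs to a family of size at most $L^J$ that does not depend on the samples. It makes no error on the samples. By a union bound, its error under $\mathcal D$ exceeds $\varepsilon/2$ with probability at most $\delta$. Substituting $\log L=O(d\log n)$ gives the stated bounds. □

*Proof of Theorem 13.* Since $\mathcal D$ is known, a test can simulate a sample. Let $T$ bound the number of tests. We choose the target at random and may assume that the learner is deterministic.

*Part 1.* Take $\rho$ disjoint directed paths of $m$ nodes, all susceptible, with $\mathcal D$ uniform. There are $(m+1)^\rho$ infection patterns, indexed by the lengths of the infected suffixes. Two patterns within error $\varepsilon$ of the same output have index vectors at $\ell_1$-distance at most $\rho$. So each output is acceptable for at most $2^\rho\binom{2\rho}{\rho}\le8^\rho$ patterns. There are at most $2^T$ outputs. Hence $2^T8^\rho\ge\frac23(m+1)^\rho$, which gives $T=\Omega(\rho\log m)$.

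*A search problem for parts 2 and 3.* Consider $B$ blocks of $m$ nodes, with $\mathcal D$ uniform on them. Each block has one infected node, chosen uniformly and independently. A *guess* names a node of a block and either finds the infected one or misses. Suppose each test can be simulated by guesses that include at most one miss.

An output with error at most $\varepsilon$ is exactly right on at least $7B/8$ blocks. After one further guess per block, a successful learner has found the infected node in all of these. So the expected number of blocks found is at least $7B/12$.

On the other hand, a given block is found after at most $m/4$ misses in it with probability at most $1/4+1/m$. At most $4(T+B)/m$ blocks receive more than $m/4$ misses. Thus
$$\frac{7B}{12}\le B\left(\frac14+\frac1m\right)+\frac{4(T+B)}m,$$
and $m\ge30$ gives $T\ge Bm/24$.

*Part 2.* We adapt the dummy-node construction of Conitzer, Panigrahi, and Zhang (2022). For any $j\ge1$, take $d$ groups of $j$ blocks and two hubs $a,b$, all always susceptible. The generator is $a$.

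For each group, each vector $y\in[m]^j$, and each block node $x$ of the group, add a dummy node. It is adjacent to $x$ and $a$ if $y$ selects $x$, and to $x$ and $b$ otherwise. A susceptibility concept chooses one vector per group and makes exactly the dummies of those vectors susceptible. The VC dimension is $d$, we have $\rho=2$, and the infected block nodes are the selected ones.

A dummy adjacent to $b$ is never infected. A dummy adjacent to $a$ is infected iff its vector is the chosen one, which can be checked by guessing its coordinates until the first miss. The search bound therefore gives $T\ge djm/24$. Since $n=2+djm(1+m^j)$, we have $j=\Omega(\log(n/d)/\log m)$.

*Part 3.* Take $d$ blocks with nodes $1,\dots,m$ and an edge from $u$ to $v$ whenever $u<v$. In each block the susceptible set is a prefix, so $\rho=d$. If the prefix is $\{1,\dots,y\}$ and the generator is $y$, then $y$ is the only infected node of the block. The search bound gives $T\ge dm/24=n/24$. □
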